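\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The Reverse War of Attrition When the Buffer Can Run Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the reverse war of attrition of Sta\'nczak and Struski, two players commit to stopping dates, and every continuous positive late-mover penalty admits at most one symmetric equilibrium. Their horizon is short enough that no player waits on an exhausted buffer. We show that this restriction is sharp. We study a class of monotone buffer technologies. If an exhausted follower earns a negative flow, then at every longer horizon some smooth penalty yields at least three symmetric equilibria. If flows are also constant and depletion is smooth, any nonempty compact subset of an initial open interval can be made the set of their starting dates. Conversely, a nondecreasing penalty and a strictly shrinking follower life leave at most one symmetric equilibrium, although asymmetric equilibria that both players prefer can exist. Under a nondecreasing penalty, symmetric mixing must begin while the follower's remaining rent exceeds $1/e$ times the penalty. The constant $1/e$ is optimal.
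\end{abstract}

\section{Introduction}\label{sec:1}

What happens to a timing contest when the stock that sustains it is allowed to run out? A retailer may advertise its old price for six weeks because its inventory covers six weeks of normal sales. If its competitor reprices in the first week, diverted customers empty the warehouse early, and the retailer must honor the old price with expensive new stock. A manufacturer that books a late maintenance slot takes a similar risk if its rival shuts down first. Neither firm is forced to avoid this risk. It can compare the risk with the rent from waiting.

\citet{ss2026}, henceforth SS, introduce the reverse war of attrition (RWoA) to study such decisions. Waiting earns a rent and consumes a buffer. The rival's move raises the rent, speeds up depletion, and imposes a penalty on the player who is left behind. SS prove that the symmetric equilibrium is unique for any continuous positive penalty, subject to a mass condition for existence. All flows in their theorem are positive. In their pricing application they secure this by a \emph{feasible horizon}: the last admissible date is early enough for the buffer to survive even an immediate move by the rival. They offer this restriction as a sufficient condition. It is a strong one, since at least half of each firm's inventory is then unsold when the first firm reprices.

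We ask how far the horizon can be extended. The strategies and the form of the payoffs are those of SS. We add a nonpositive flow for a follower whose buffer is gone, and we restrict attention to monotone technologies, in which flows weakly decline as the buffer is used and a later rival move leaves the follower weakly better supplied. Assumption~\ref{as:1} gives the details. There are three findings.

First, the uniqueness theorem cannot be extended at all if it is to cover every penalty. Fix any such technology with a strictly negative flow after exhaustion. At every horizon beyond the feasible one, some smooth penalty yields at least three symmetric equilibria (Theorem~\ref{thm:horizon}). With constant flows and smooth depletion, any nonempty compact subset of an explicit interval is the set of symmetric-equilibrium starting dates for some smooth penalty (Theorem~\ref{thm:sets}). A Bertrand duopoly with linear depletion can thus have a Cantor set of Pareto-ranked symmetric equilibria.

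Second, these examples need a penalty that falls over time somewhere. If the penalty is nondecreasing and the follower's remaining life is strictly decreasing, there is at most one symmetric equilibrium, however large the loss from exhaustion (Theorem~\ref{thm:unique}). SS observe that their theorem does not use the buffer structure. Beyond the feasible horizon, the monotonicity that a buffer supplies is what delivers uniqueness. This result has limits of its own. With constant flows, constant depletion rates, and costly exhaustion, it suffices that the penalty per unit of remaining stock strictly increase over time, while a constant penalty per unit can produce a continuum of equilibria (Proposition~\ref{prop:elastic}). Moreover, even a constant penalty can support an asymmetric equilibrium that both players prefer; our example requires a large post-rival rent (Proposition~\ref{prop:asym}).

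Third, no horizon lets the players postpone the contest until the buffer is nearly worthless. Under a nondecreasing penalty, a symmetric equilibrium starts while a follower could still collect a rent greater than $1/e$ times the penalty. No larger constant is valid (Theorem~\ref{thm:e}).

Several of our tools are borrowed. The game, the no-atom argument, and the shooting approach come from SS. Sliding arguments are standard for elliptic equations, and $1/e$ is the classical oscillation threshold for delay equations. Our contribution is to use these tools when the marginal return to waiting changes sign with the rival's date. This requires an exact formula for the sign of the shooting error and the construction of a positive adjoint weight for a kernel that is not positive.

Section~\ref{sec:2} reviews earlier work. Sections~\ref{sec:3} and~\ref{sec:4} set up the game and reduce symmetric equilibrium to a scalar equation. Section~\ref{sec:5} contains the results on multiplicity and uniqueness, and Section~\ref{sec:6} the lower bound. Section~\ref{sec:7} returns to pricing, and Section~\ref{sec:8} summarizes. Three calculations are in the appendix.

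\section{Related Work}\label{sec:2}

\subsection{Timing Games and All-Pay Contests}

Committed-date games go back to the zero-sum games of timing of \citet{shiffman1953} and \citet{karlin1953}, who reduce optimal mixing to integral equations with positive kernels. If stopping early is read as bidding high, RWoA is also an all-pay contest with spillovers. \citet{baye2012} characterize symmetric equilibria when rank-dependent spillovers are affine, which is the payoff form of an undiscounted RWoA with constant flows, a constant penalty, and no exhaustion. \citet{betto2024} use Volterra equations to prove uniqueness in two-player all-pay auctions with nonlinear spillovers.

The last paper and SS are the closest uniqueness results that we know. Both assume that, at a fixed rank, a more aggressive action is always costly. Exhaustion violates this assumption: a follower gains from waiting if its rival moved recently and loses if its rival moved long ago.

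\subsection{Large and Prescribed Equilibrium Sets}

\citet{baye1999} obtain a continuum of mixed Bertrand equilibria when monopoly profit is unbounded. \citet{levy2016} and \citet{vigeral2016} realize compact semialgebraic sets as projections of equilibrium sets of finite games with additional players. Theorem~\ref{thm:sets} is in a similar spirit, but the game has two players and bounded payoffs, and its technology is given. We choose only one smooth function of one variable.

\subsection{Sliding Arguments and Delay Equations}

The idea of comparing a solution with a translate is taken from the sliding method of \citet{berestycki1991}. That method normally rests on a maximum principle, which we replace by Lemma~\ref{lem:adjoint}. The threshold $1/e$ for first-order delay equations appears in \citet{ladas1979} and \citet{koplatadze1982}; see also \citet{gyori1991}. The iteration in Appendix~\ref{app:e} is the standard argument from that literature.

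\section{The Game with an Exhaustible Buffer}\label{sec:3}

\subsection{Dates and Pairwise Payoffs}

Two symmetric players independently commit to dates in $(0,T]$, where $T<\infty$. A waiting player earns $g_0(t)$ before its rival moves and $g_1(t;s)$ after a rival move at $s$. A \emph{penalty} is a continuous function $\Lambda:[0,T]\to(0,\infty)$. At discount rate $r\ge0$, choosing $t$ against $s$ pays
\[
\Pi(t,s)=
\begin{cases}
\int_0^t e^{-ru}g_0(u)\,du, & t<s,\\[3pt]
\int_0^s e^{-ru}g_0(u)\,du+\int_s^t e^{-ru}g_1(u;s)\,du-e^{-rs}\Lambda(s), & t>s.
\end{cases}
\]
At a tie each player bears the penalty with probability one-half. Equilibrium means Nash equilibrium in mixed strategies, and smooth means infinitely differentiable.

\subsection{The Technology}

Let $\theta(s)$ be the date at which the follower's buffer runs out if the rival moves at $s$. We call $\theta(s)-s$ the \emph{follower life} and $(g_0,g_1,\theta)$ the \emph{technology}. The following assumption is maintained throughout.

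\begin{assumption}[Monotone exhaustible technology]\label{as:1}
(i) The function $\theta$ is continuous and strictly increasing on $[0,T]$, with $\theta(s)>s$ for $s<T$.
(ii) The flow $g_0$ is continuous and positive. There are continuous functions $g^+$ and $g^-$ on $\{0\le s\le t\le T\}$ such that $g_1(t;s)=g^+(t;s)\ge g_0(t)$ when $t<\theta(s)$, and $g_1(t;s)=g^-(t;s)\le0$ when $t\ge\theta(s)$.
(iii) The flow $g_1(t;s)$ is nondecreasing in $s$, and $g_0(t+h)$ and $g_1(t+h;s+h)$ are nonincreasing in $h$.
\end{assumption}

Exhaustion is \emph{costly} if $g^-(t;s)<0$ whenever $t\ge\theta(s)$. The horizon is \emph{feasible} if $T\le\theta(0)$, in which case the game is one of those studied by SS. Part (iii) implies that $g_1$ is nonincreasing in $t$, since $g_1(t+h;s)\le g_1(t+h;s+h)\le g_1(t;s)$.

Parts (i) and (iii) come from ordinary buffer dynamics. Suppose that the buffer falls at the continuous rate $q_0(b)>0$ before the rival moves and at the continuous rate $q_1(b)>q_0(b)$ afterward. Let $b_0(t)$ be the pre-rival path, let $\bar T$ be the date at which it reaches zero, and take $T\le\bar T$. Then
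\[
\theta(s)=s+\int_0^{b_0(s)}\frac{db}{q_1(b)},\qquad
\theta'(s)=1-\frac{q_0(b_0(s))}{q_1(b_0(s))}\in(0,1).
\]
Follower life is therefore strictly decreasing. The follower's stock is an increasing function of $\theta(s)-t$, so (iii) holds when flows are positive nondecreasing functions of the stock and the flow after exhaustion is a nonpositive constant. Because $b_0$ is strictly decreasing, any penalty can be written as $\Lambda(t)=\mathcal L(b_0(t))$.

Two special cases recur. \emph{Constant depletion rates} mean that $q_0$ and $q_1$ are constants. Then
\[
\theta(s)=s+(\bar T-s)/\gamma,\qquad \gamma=q_1/q_0>1 .
\]
\emph{Constant flows} mean that $g_0$ is constant, $g^+=\rho g_0$, and $g^-=-\beta g_0$, with $\rho\ge1$ and $\beta\ge0$. We then write $\delta=\rho-1$ and $\mu=\rho+\beta$.

\subsection{Expected Flow and Expected Payoff}

For a continuous nondecreasing $F$ with $F(0)=0$, define
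\begin{equation}\label{eq:phi}
\phi_F(t)=\bigl(1-F(t)\bigr)g_0(t)+\int_0^t g_1(t;s)\,dF(s).
\end{equation}
This function is continuous by dominated convergence, because $\theta(s)=t$ for at most one $s$. If $F$ is the rival's CDF, then $\phi_F$ is the expected waiting flow, and the payoff from date $t$ is
\begin{equation}\label{eq:U}
U(t)=\int_0^t e^{-ru}\phi_F(u)\,du-\int_0^t e^{-ru}\Lambda(u)\,dF(u).
\end{equation}
For a CDF we also have $\phi_F(t)=\int_0^T k(t,s)\,dF(s)$, where $k(t,s)=g_0(t)$ for $t<s$ and $k(t,s)=g_1(t;s)$ for $t\ge s$. With constant flows,
\begin{equation}\label{eq:const}
\phi_F(t)=g_0\bigl[1+\delta F(t)-\mu E(t)\bigr],
\end{equation}
where $E(t)$ is the $F$-mass of $\{s:\theta(s)\le t\}$.

\section{Support and Shooting}\label{sec:4}

Since the expected flow can turn negative, mixing may end before $T$. Once it ends, it does not start again. Write $x_+=\max\{x,0\}$.

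\begin{lemma}[No resumption]\label{lem:stop}
Let $F$ be absolutely continuous with $F(0)=0$ and with density $f$ satisfying $0\le\Lambda f\le(\phi_F)_+$ almost everywhere. If $F(u)\le1$ and $\phi_F(u)\le0$, then $F$ is constant and $\phi_F\le0$ on $[u,T]$.
\end{lemma}

\begin{proof}
Both flows are nonincreasing in the current date. Hence, for $t\ge u$ and some constant $B$,
\[
\phi_F(t)\le\phi_F(u)+\int_u^t\bigl[g_1(t;s)-g_0(t)\bigr]f(s)\,ds\le B\int_u^t(\phi_F(s))_+\,ds .
\]
Gronwall's inequality gives $(\phi_F)_+=0$ on $[u,T]$, and so $f=0$ almost everywhere there.
\end{proof}

For $\tau\in[0,T]$, let $F_\tau$ vanish on $[0,\tau]$ and have a density $f_\tau$ that solves
\begin{equation}\label{eq:shoot}
\Lambda(t)f_\tau(t)=\bigl(\phi_{F_\tau}(t)\bigr)_+
=\Bigl(g_0(t)+\int_\tau^t\bigl[g_1(t;s)-g_0(t)\bigr]f_\tau(s)\,ds\Bigr)_+,\qquad t\in[\tau,T].
\end{equation}
We do not require $F_\tau\le1$. The kernel is bounded and $x\mapsto x_+$ is Lipschitz, so Picard iteration gives a unique bounded solution. It is continuous on $[\tau,T]$ and bounded uniformly in $\tau$. For $\tau<\tau'\le t$ and a constant $B$,
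\[
|f_\tau(t)-f_{\tau'}(t)|\le B(\tau'-\tau)+B\int_{\tau'}^t|f_\tau-f_{\tau'}|\,ds .
\]
By Gronwall's inequality, $F_\tau(t)$ is continuous in $\tau$. In particular $M(\tau)=F_\tau(T)$ is continuous, with $M(T)=0$. Assumption~\ref{as:1}(ii) also gives
\begin{equation}\label{eq:early}
\phi_{F_\tau}(t)\ge g_0(t)\qquad\text{for }t\le\min\{\theta(\tau),T\}.
\end{equation}

\begin{proposition}[Symmetric equilibria]\label{prop:char}
The symmetric equilibria are exactly the functions $F_\tau$ with $M(\tau)=1$. Such an equilibrium has support $[\tau,z]$ for some $z\le T$. It satisfies $\Lambda f_\tau=\phi_{F_\tau}>0$ on $[\tau,z)$, and $\phi_{F_\tau}(z)=0$ if $z<T$. Each player's payoff is $\int_0^\tau e^{-ru}g_0(u)\,du$.
\end{proposition}

\begin{proof}
Let $F$ be a symmetric equilibrium. If it had an atom of mass $\pi$ at $t$, the gain from stopping just before $t$ would tend to $\pi e^{-rt}\Lambda(t)/2>0$. So $F$ is atomless, and $U$ is continuous on $[0,T]$ and maximal on the closed support of $F$. Equality of $U$ at two support points shows, by \eqref{eq:U}, that the mass between them is at most a constant times their distance. Thus $F$ and $U$ are Lipschitz. At almost every support point $U'=0$, that is, $\Lambda f=\phi_F$. Off the support $f=0$. Hence Lemma~\ref{lem:stop} applies to $F$.

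Let $\tau$ be the first support point, so that $\phi_F(\tau)=g_0(\tau)>0$. Let $z$ be the first zero of $\phi_F$, or $T$ if there is none. If some $t\in(\tau,z)$ were outside the support, $U$ would rise strictly from the preceding support point to $t$, which is impossible. So $\Lambda f=\phi_F$ almost everywhere on $[\tau,z]$. If $z<T$, Lemma~\ref{lem:stop} gives $f=0=(\phi_F)_+$ afterward. Therefore $F=F_\tau$ and $M(\tau)=1$.

Conversely, let $M(\tau)=1$ and define $z$ in the same way. By Lemma~\ref{lem:stop} and \eqref{eq:U}, the support of $F_\tau$ is $[\tau,z]$, and $U$ is increasing before $\tau$, constant on $[\tau,z]$, and nonincreasing after $z$. So $F_\tau$ is an equilibrium with payoff $U(\tau)$.
\end{proof}

A symmetric equilibrium thus exists whenever $M(0)>1$, which is the counterpart of the mass condition in SS. Symmetric equilibria are strictly Pareto ranked by their starting dates.

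\section{The Limits of Uniqueness}\label{sec:5}

\subsection{The Feasible Horizon Is Sharp}

\begin{theorem}[Sharp horizon]\label{thm:horizon}
Fix a technology that satisfies Assumption~\ref{as:1} and has costly exhaustion. Every penalty admits at most one symmetric equilibrium if and only if $T\le\theta(0)$. If $T>\theta(0)$, some smooth penalty with $M(0)>1$ admits at least three.
\end{theorem}

\begin{proof}
The case $T\le\theta(0)$ is due to SS. By \eqref{eq:early}, equation \eqref{eq:shoot} is then their linear equation with post-rival flow $g^+$. Their Lemma~2 states that $M$ is strictly decreasing when the flows and penalty are continuous and positive and the post-rival flow is at least $g_0$.

Let $T>\theta(0)$. Choose $s'\in(0,\theta(0))$ with $u=\theta(s')<T$. Let $\bar g$ bound $g_0$ and $|g_1|$. By compactness, there is $\beta_0>0$ with $g_1(t;s)\le-\beta_0$ whenever $t\ge\theta(s)$. Choose $\xi\in(0,1)$ with $\xi\bar g<(1-\xi)\beta_0$, and then a smooth penalty with
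\[
\int_0^{s'}\frac{g_0}{\Lambda}\,dt>1,\qquad
\int_{s'}^{u}\frac{\bar g}{\Lambda}\,dt<\xi,\qquad
\int_u^{\min\{\theta(u),T\}}\frac{g_0}{\Lambda}\,dt>1 .
\]
By \eqref{eq:early}, $M(0)\ge F_0(s')>1$ and $M(u)>1$. By continuity, $F_\tau(s')=1-\xi$ for some $\tau\in(0,s')$. As long as $F_\tau\le1$ we have $\phi_{F_\tau}\le\bar g$, so $F_\tau(u)<1$. Every rival move up to $s'$ exhausts the follower by $u$, and therefore
\[
\phi_{F_\tau}(u)\le-(1-\xi)\beta_0+\xi\bar g<0 .
\]
Lemma~\ref{lem:stop} gives $M(\tau)<1$. Hence $M=1$ somewhere in each of $(0,\tau)$, $(\tau,u)$, and $(u,T)$.
\end{proof}

The penalty in this proof is low in two separate seasons. A player who expects the rival to move in the first cannot afford to wait for the second, because its buffer would run out on the way. If both expect the second season, both buffers last.

\subsection{Prescribing the Equilibrium Set}

\begin{theorem}[Arbitrary compact sets]\label{thm:sets}
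Under Assumption~\ref{as:1}, suppose that flows are constant with $\beta>0$, that $\theta$ is smooth with $\theta'>0$, and that $T>\theta(0)$. Let $C$ be a nonempty compact subset of the open interval $\{s\in(0,\theta(0)):\theta(s)<T\}$. There is a smooth penalty with $M(0)>1$ for which the set of starting dates of symmetric equilibria is exactly $C$.
\end{theorem}

We work on the clock $A(t)=\int_0^t g_0/\Lambda(u)\,du$. Choosing a smooth penalty amounts to choosing a smooth $A$ with $A(0)=0$ and $A'>0$. Put
\[
P(x)=\int_0^x e^{\delta v}\,dv,\qquad Q(x)=\int_0^x e^{-\delta v}\,dv ,
\]
and define $0<c<p$ by $P(c)=\rho/\mu$ and $P(p)=1$. The next lemma expresses the equilibrium condition through a moving average of transformed follower life. Its proof is in Appendix~\ref{app:avg}.

\begin{lemma}[Moving-average criterion]\label{lem:avg}
Suppose that flows are constant with $\beta>0$. Let $0<s'<\theta(0)$ and $T'=\theta(s')\le T$. Put $X=A(s')$ and $Y=A(T')$. Define $\Theta=A\circ\theta\circ A^{-1}$ on $[0,X]$, $\Theta=Y$ on $[X,\infty)$, and $\ell(x)=\Theta(x)-x$. For $\tau\in[0,T']$ and $x=A(\tau)$, the number $F_\tau(T')-1$ has the same sign (positive, zero, or negative) as
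\[
\Psi(x)=\int_x^{x+c}Q(\ell(v))\,dv-\int_0^c Q(p-v)\,dv .
\]
If $x+c\le X$, then $M(\tau)-1$ has that sign as well.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
We first construct $\ell$ and then a clock that generates it. Fix $\ell_0$ with $\max\{c,p-c\}<\ell_0<p$. Choose $0<\varepsilon<\min\{c,\ell_0-c\}$ so small that
\begin{equation}\label{eq:between}
\varepsilon Q(\ell_0)+\int_\varepsilon^c Q(\ell_0+\varepsilon-v)\,dv
<\int_0^cQ(p-v)\,dv
<\varepsilon Q(\ell_0)+\int_\varepsilon^c Q(\ell_0+c-v)\,dv .
\end{equation}
Both inequalities hold at $\varepsilon=0$, because $\ell_0<p<\ell_0+c$. Put $X=c+\varepsilon$.

Let $\mathcal D$ be the convex set of smooth functions $\ell$ on $[0,c]$ that satisfy $\ell'>-1$ and equal $\ell_0$ in a neighborhood of $[0,\varepsilon]\cup\{c\}$. Its members can approximate $\ell_0+\varepsilon-v$ boundedly and pointwise on $(\varepsilon,c)$, by descending first and rising steeply at the end. They can approximate $\ell_0+c-v$ by rising steeply first. Thus $\int_0^cQ(\ell)\,dv$ takes, on $\mathcal D$, every value strictly between the outer terms of \eqref{eq:between}.

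Choose $s'$ with $\max C<s'<\theta(0)$ and $T'=\theta(s')<T$. Choose a smooth bijection $A:[0,s']\to[0,X]$ with $A'>0$ and $A(\max C)<\varepsilon$. Let $\psi$ be a smooth function on $[0,\varepsilon]$ whose zero set is $A(C)$ and which equals a positive constant near $0$ and a negative constant near $\varepsilon$. To obtain one, take a nonnegative smooth function that vanishes exactly on $A(C)$, does so to infinite order, and is constant near each endpoint. Then reverse its sign to the right of $\max A(C)$.

Multiply $\psi$ by a small positive constant. We can then pick $\ell\in\mathcal D$ with
\[
\int_0^cQ(\ell(v))\,dv=\int_0^cQ(p-v)\,dv+\psi(0),
\]
and extend it smoothly to $[0,X]$, keeping $\ell'>-1$, by
\[
Q(\ell(c+x))=Q(\ell_0)+\psi'(x),\qquad 0\le x\le\varepsilon .
\]
The function $\Theta(x)=x+\ell(x)$ has a positive derivative on $[0,X]$. Define $A$ on $[\theta(0),T']$ by $A(\theta(s))=\Theta(A(s))$. Since $A(\theta(0))=\ell_0>X=A(s')$, the two pieces of $A$ can be joined smoothly across $[s',\theta(0)]$ with $A'>0$. Our $\Theta$ and $\ell$ are now those of Lemma~\ref{lem:avg}, and we extend them beyond $X$ as in that lemma.

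We have $\Psi(0)=\psi(0)$ and $\Psi'(x)=Q(\ell(x+c))-Q(\ell(x))$. Hence $\Psi=\psi$ on $[0,\varepsilon]$. Because $\ell(X)=\ell(\varepsilon)=\ell_0$, we also have $Y=\Theta(\varepsilon)+c$. For $x\ge\varepsilon$ it follows that
\[
\ell(x+c)=Y-x-c=\Theta(\varepsilon)-x\le\ell(x).
\]
So $\Psi(x)\le\psi(\varepsilon)<0$ for all $x\ge\varepsilon$.

By Lemma~\ref{lem:avg} and compactness, there is $\xi\in(0,1)$ with $F_\tau(T')\le1-\xi$ for all $\tau\ge A^{-1}(\varepsilon)$. These values do not depend on the penalty after $T'$. Extend $A$ smoothly to $[0,T]$ with $A'>0$ and $\rho\,[A(T)-Y]<\xi$. Since $f_\tau\le\rho A'$ as long as $F_\tau\le1$, every $\tau\ge A^{-1}(\varepsilon)$ has $M(\tau)<1$. For $\tau\le A^{-1}(\varepsilon)$, the last part of Lemma~\ref{lem:avg} shows that $M(\tau)-1$ has the sign of $\psi(A(\tau))$. Thus $M(0)>1$, and $M(\tau)=1$ exactly when $\tau\in C$.
\end{proof}

\subsection{Nondecreasing Penalties}

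\begin{theorem}[Uniqueness beyond the feasible horizon]\label{thm:unique}
Under Assumption~\ref{as:1}, suppose that $\Lambda$ is nondecreasing. Suppose also that follower life is strictly decreasing or that $\Lambda$ is strictly increasing. Then there is at most one symmetric equilibrium, and there is exactly one if $M(0)>1$.
\end{theorem}

The proof tests one equilibrium against a weight built from another. The weight must be positive even though $k$ takes both signs. We obtain it by allowing its domain to start later than the equilibrium does.

\begin{lemma}[Positive adjoint weight]\label{lem:adjoint}
If a symmetric equilibrium has support $[\tau,z]$, there are $\sigma\in[\tau,z)$ and a continuous function $\omega$ on $[\sigma,z]$, positive on $(\sigma,z]$, such that
\begin{equation}\label{eq:adjoint}
\Lambda(s)\omega(s)=\int_\sigma^z k(t,s)\,\omega(t)\,dt\qquad\text{for }s\in[\sigma,z].
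\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be the equilibrium and $f$ its density. Let $\omega$ be the continuous solution on $[\tau,z]$ of
\begin{equation}\label{eq:back}
\Lambda(s)\omega(s)=m(s)+\int_s^z g_1(t;s)\omega(t)\,dt,\qquad m(s)=1-\int_s^z g_0(t)\omega(t)\,dt .
\end{equation}
This is a linear Volterra equation run backward from $z$, so Picard iteration applies. Define
\[
J(s)=\int_s^z\omega(t)\int_\tau^s g_1(t;v)f(v)\,dv\,dt .
\]
Fubini's theorem, \eqref{eq:back}, and $\Lambda f=\phi_F$ give
\begin{align*}
J(s)&=\int_\tau^s f(v)\int_v^z g_1(t;v)\omega(t)\,dt\,dv-\int_\tau^s\omega(t)\int_\tau^t g_1(t;v)f(v)\,dv\,dt\\
&=\int_\tau^s\Bigl[f\,(\Lambda\omega-m)-\omega\bigl(\Lambda f-g_0(1-F)\bigr)\Bigr]dt
=m(s)\bigl(1-F(s)\bigr)-m(\tau).
\end{align*}
Setting $s=z$ shows that $m(\tau)=0$. Since $m(z)=1$, the function $m$ has a largest zero $\sigma\in[\tau,z)$ and is positive on $(\sigma,z]$.

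We have $\omega(z)=1/\Lambda(z)>0$. Suppose that $\omega$ has a zero in $(\sigma,z]$, and let $s$ be the largest. Then $\omega\ge0$ on $[s,z]$. Since $g_1(t;v)\le g_1(t;s)$ for $v\le s$,
\[
m(s)\bigl(1-F(s)\bigr)=J(s)\le F(s)\int_s^z g_1(t;s)\omega(t)\,dt=-F(s)m(s).
\]
This says $m(s)\le0$, a contradiction. Finally, $m(\sigma)=0$ gives $m(s)=\int_\sigma^s g_0\omega\,dt$, which turns \eqref{eq:back} into \eqref{eq:adjoint}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Existence was noted after Proposition~\ref{prop:char}. Suppose that $F$ and $\tilde F$ are symmetric equilibria with supports $[\tau,z]$ and $[\tilde\tau,\tilde z]$, where $\tau<\tilde\tau$. Apply Lemma~\ref{lem:adjoint} to $\tilde F$ and slide its weight back to $\tau$. That is, put $h=\sigma-\tau>0$, $z'=\tilde z-h<T$, and $w(t)=\omega(t+h)$ on $[\tau,z']$.

By \eqref{eq:shoot}, $\phi_F\le\Lambda f$ on $[\tau,T]$. Using $\phi_F(t)=\int k(t,s)f(s)\,ds$ and \eqref{eq:adjoint}, we obtain
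\begin{align*}
0\ge\int_\tau^{z'}w\,(\phi_F-\Lambda f)\,dt
={}&\bigl(1-F(z')\bigr)\int_\tau^{z'}w\,g_0\,dt\\
&+\int_\tau^{z'}\!\!\int_\tau^{z'}\bigl[k(t,s)-k(t+h,s+h)\bigr]w(t)f(s)\,dt\,ds\\
&+\int_\tau^{z'}\bigl[\Lambda(s+h)-\Lambda(s)\bigr]w(s)f(s)\,ds .
\end{align*}
The first term on the right is nonnegative, and the other two have nonnegative integrands. So all three vanish. If $\Lambda$ is strictly increasing, the third cannot vanish, and we are done.

Suppose instead that follower life is strictly decreasing. The vanishing of the first term gives $z\le z'<T$. Thus $\phi_F(z)=0$, and \eqref{eq:early} forces $\theta(\tau)<z$. For all $s$ slightly above $\tau$ we then have $f(s)>0$ and
\[
s\le\theta(s+h)-h<\theta(s)<z' .
\]
For $t$ strictly between $\theta(s+h)-h$ and $\theta(s)$, we have $k(t,s)>0\ge k(t+h,s+h)$. The second term is therefore positive, a contradiction.
\end{proof}

\subsection{Falling Penalties and Asymmetric Play}

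With linear depletion the penalty may fall over time without creating multiplicity, provided that it falls proportionally more slowly than the stock.

\begin{proposition}[Penalty per unit of stock]\label{prop:elastic}
Suppose that flows and depletion rates are constant, $\beta>0$, and $T\le\bar T$. If $\mathcal L(b)/b$ is strictly decreasing in $b>0$, there is at most one symmetric equilibrium. If $\mathcal L(b)/b$ is constant, there can be a continuum.
\end{proposition}

\begin{proof}
If $T=\bar T$, then $\phi_F(\bar T)=-\beta g_0<0$ for every atomless CDF, so every symmetric equilibrium ends before $\bar T$. Two equilibria remain equilibria when the horizon is cut back to the later of their endpoints. We may therefore assume $T<\bar T$. On the clock $-\log(1-t/\bar T)$, equation \eqref{eq:shoot} keeps its form, with the same flows, constant follower life $-\log(1-1/\gamma)$, and penalty
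\[
\frac{\Lambda(t)}{\bar T-t}=q_0\,\frac{\mathcal L(b_0(t))}{b_0(t)} .
\]
The new technology satisfies Assumption~\ref{as:1}, and the new penalty is strictly increasing. Proposition~\ref{prop:char} and Theorem~\ref{thm:unique} give the first claim.

For the second, take $\rho=\beta=1$, $\gamma=2$, $T=3\bar T/4$, and $\Lambda(t)=\frac43(\log2)\,g_0(\bar T-t)$. Then $A(t)=\frac34\log_2[\bar T/(\bar T-t)]$, and follower life on this clock is $3/4$. By \eqref{eq:const}, the shooting density on this clock equals one for $3/4$ of a unit and then falls linearly to zero over another $1/2$. Its mass is one. It fits within the horizon for every $\tau\in[0,(1-2^{-1/3})\bar T]$.
\end{proof}

SS leave asymmetric equilibria aside. Beyond the feasible horizon they can exist even when every primitive is constant, so the word ``symmetric'' cannot be removed from Theorem~\ref{thm:unique}.

\begin{proposition}[A better asymmetric equilibrium]\label{prop:asym}
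There is a game with constant flows, constant depletion rates, a constant penalty, $\beta>0$, $r=0$, and $T=\bar T$ that has exactly one symmetric equilibrium and also an asymmetric equilibrium that pays both players strictly more.
\end{proposition}

Appendix~\ref{app:asym} gives the proof. The players mix identically until the expected flow reaches zero. One then stops with all its remaining probability, and the other waits just long enough to earn back the penalty. The example has $\rho>10$, well above the range $\rho\le2$ of the pricing application.

\section{A Lower Bound on the Remaining Rent}\label{sec:6}

A longer horizon can let the contest start later. To measure how late, let
\[
R(s)=\int_s^{\min\{\theta(s),T\}}g_1(t;s)\,dt
\]
be the largest undiscounted rent available to a follower after a move at $s$. Without discounting, $R=\Lambda$ is the point at which leader and optimally stopping follower earn the same, as in the rent equalization of \citet{fudenberg1985}. With committed dates, mixing can begin after that point, but only by a bounded factor in $R$.

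\begin{theorem}[The $1/e$ bound]\label{thm:e}
Under Assumption~\ref{as:1} and a nondecreasing penalty, the starting date $\tau$ of any symmetric equilibrium satisfies
\[
R(\tau)>\Lambda(\tau)/e .
\]
The constant $1/e$ cannot be raised, even among games with constant flows, constant depletion rates, a constant penalty, $\rho=1$, and $\beta=0$.
\end{theorem}

\begin{proof}
Let the support be $[\tau,z]$. Since $R(s)=\int_0^{T-s}(g_1(s+u;s))_+\,du$, Assumption~\ref{as:1}(iii) makes $R$ nonincreasing. Put $\Gamma(t)=\int_0^tg_0(u)\,du$ and $\lambda=1/R(\tau)$. For $s\le t\le\min\{\theta(s),T\}$ we have $\Gamma(t)\le\Gamma(s)+\int_s^tg_1(u;s)\,du$. Dropping the nonpositive flow after exhaustion, we find for $s\in[\tau,z]$ that
\[
\int_\tau^z k(t,s)e^{\lambda\Gamma(t)}\,dt
<\frac{e^{\lambda\Gamma(s)}}{\lambda}+e^{\lambda\Gamma(s)}\,\frac{e^{\lambda R(s)}-1}{\lambda}
\le e\,R(\tau)\,e^{\lambda\Gamma(s)} .
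\]
The two middle terms bound the integrals over $t<s$ and $t>s$. Now integrate against $f(s)$ and use $\phi_F=\Lambda f$ on the support:
\[
\Lambda(\tau)\int_\tau^z f e^{\lambda\Gamma}\,dt\le\int_\tau^z\phi_F\,e^{\lambda\Gamma}\,dt<e\,R(\tau)\int_\tau^z fe^{\lambda\Gamma}\,dt .
\]
This proves the bound. Appendix~\ref{app:e} gives games in which $R(\tau)/\Lambda$ tends to $1/e$.
\end{proof}

The bound puts a price on accelerated depletion. Let flows, depletion rates, and the penalty be constant, with $r=0$. At a feasible horizon the symmetric-equilibrium payoff falls short of $g_0T$ by $p\Lambda\le\Lambda$, whatever the value of $\gamma$. At $T=\bar T$ we have $R(\tau)=\rho g_0(\bar T-\tau)/\gamma$, so the shortfall satisfies
\[
g_0\bar T-g_0\tau>\frac{\gamma}{e\rho}\,\Lambda .
\]
If a rival's move accelerates wear much more than it raises revenue, each player loses a large multiple of the penalty.

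\section{Bertrand Pricing Beyond the Feasible Horizon}\label{sec:7}

In the pricing application of SS, two retailers face inelastic demand $D$, and each holds vintage inventory $B_0$. The margin is $m_L>0$ on vintage stock at the old price and $m_H\in[0,m_L]$ once both have repriced. Thus
\[
g_0=\frac{m_LD}{2},\qquad \rho=2-\frac{m_H}{m_L},\qquad \gamma=2,\qquad \theta(0)=\frac{B_0}{D},\qquad \bar T=\frac{2B_0}{D}.
\]
Suppose that a retailer that runs out must serve demand at its committed price from replacement stock, at margin $m_R$. Its rival still sells nothing in the meantime, so the payoff normalization of SS is unchanged. The flow after exhaustion is $m_RD-m_HD/2$, and $\beta=(m_H-2m_R)/m_L$. Assume $m_R<m_H/2$, so that exhaustion is costly.

Theorem~\ref{thm:horizon} shows that the restriction $T\le B_0/D$ is exactly what is needed for uniqueness under every penalty. For any $T\in(B_0/D,2B_0/D]$, Theorem~\ref{thm:sets} realizes every nonempty compact set of starting dates in the interval
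\[
\bigl(0,\ \min\{B_0/D,\ 2(T-B_0/D)\}\bigr).
\]
The particular penalty that SS propose weakly rises as inventory falls. For that penalty, Theorem~\ref{thm:unique} doubles the range of horizons over which there is at most one symmetric equilibrium.

One case has a simple solution. Let $m_H=m_L$ and $m_R=0$, let the penalty be a constant $\Lambda<4m_LB_0/7$, and take $T=\bar T$. Measure time in units of $\Lambda/g_0$. Starting from $\tau=\bar T-7/4$, equation \eqref{eq:const} gives density one until $\theta(\tau)=\bar T-7/8$. The density then falls with slope $-4$ and reaches zero at $\bar T-5/8$. Its mass is $7/8+1/8=1$, so this is the unique symmetric equilibrium. The first price increase comes when each firm has between $5\Lambda/(8m_L)$ and $7\Lambda/(4m_L)$ units left, independently of $B_0$. The horizon does not bind, and inventory determines both ends of the repricing window.

\section{Conclusions}\label{sec:8}

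For monotone technologies with costly exhaustion, the feasible horizon is the exact boundary of the uniqueness theorem of SS. Beyond it, a smooth penalty can create several symmetric equilibria. With constant flows and smooth depletion, it can create an arbitrary compact set of early starting dates. A nondecreasing penalty and a strictly shrinking follower life restore uniqueness within the symmetric class, and the contest then begins before the follower's remaining rent falls to $1/e$ of the penalty.

Two questions remain open. We have exhibited an asymmetric equilibrium but have not determined for which rent ratios such equilibria exist. We have also kept dates fully committed. If a follower could pay to revise its date, exhaustion would carry a lump-sum cost, and our results do not cover that game.

\appendix
\section{Details for the Constructions}

\subsection{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

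Write $F=F_\tau\circ A^{-1}$. By \eqref{eq:const}, the shooting equation on $[x,Y]$ is
\begin{equation}\label{eq:clock}
F'=\bigl(\rho-\delta(1-F)-\mu E\bigr)_+,\qquad F(x)=0,
\end{equation}
with $E$ read on the same clock. No buffer is exhausted before $\Theta(0)>X$, so $F(y)=P(y-x)$ whenever $x\le y\le X$. Only moves before $X$ cause exhaustion before $Y$. Hence
\[
E(y)=\int_0^\infty\mathbf 1\{\Theta(x+v)\le y\}\,e^{\delta v}\,dv,\qquad x\le y<Y .
\]
This function is continuous and nondecreasing.

Keep $E$ fixed, and let $\bar F$ solve \eqref{eq:clock} without the positive part. Then $\bar F'(x)=1$ if $x<Y$, and $d(e^{-\delta y}\bar F')=-\mu e^{-\delta y}\,dE\le0$. So $\bar F$ rises until the first zero of $\bar F'$, if there is one, and does not rise afterward. The solution $F$ agrees with $\bar F$ until that zero and is then constant, because $E$ is nondecreasing. Thus $F(Y)=\max_{[x,Y]}\bar F$.

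An integrating factor gives
\[
e^{-\delta(y-x)}\bigl(\bar F(y)-1\bigr)=-1+\int_x^y e^{-\delta(u-x)}\bigl(\rho-\mu E(u)\bigr)\,du .
\]
The factor is positive, so $F(Y)-1$ has the sign of the maximum $N$ of the right side over $y\in[x,Y]$. Since $\rho-\mu E$ is nonincreasing, that maximum is obtained by integrating its positive part over $[x,Y]$. Because $\rho=\mu P(c)$ and $\Theta$ is nondecreasing,
\[
\bigl(\rho-\mu E(u)\bigr)_+=\mu\int_0^c\mathbf 1\{\Theta(x+v)>u\}\,e^{\delta v}\,dv .
\]
Apply Fubini's theorem and the identity $e^{\delta v}Q(a)=P(v)+Q(a-v)$:
\[
N=-1+\mu\int_0^c e^{\delta v}Q\bigl(\Theta(x+v)-x\bigr)\,dv
=-1+\mu\int_0^c\bigl[P(v)+Q(\ell(x+v))\bigr]dv .
\]
Since $e^{\delta p}=\rho$, we have $Q(p)=e^{-\delta p}P(p)=1/\rho$. The same identity then gives
\[
1=\mu P(c)Q(p)=\mu\int_0^c\bigl[P(v)+Q(p-v)\bigr]dv .
\]
Therefore $N=\mu\Psi(x)$, which proves the first claim.

Now let $x+c\le X$. If $F_\tau(T')>1$, then $M(\tau)>1$. Suppose that $F_\tau(T')\le1$. The exhausted mass at $T'$ is $P(X-x)\ge\rho/\mu$, so $\phi_{F_\tau}(T')\le0$ by \eqref{eq:const}. Lemma~\ref{lem:stop} gives $M(\tau)=F_\tau(T')$. \qed

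\subsection{Proof of Proposition~\ref{prop:asym}}\label{app:asym}

Take $g_0=1$, $\gamma=2$, $\Lambda=\delta$, and $\beta=11\delta-1$, so that $\mu=12\delta$. We choose $\delta$ and $\bar T$ below. Let $\tau=\bar T-5$, and for now measure dates from $\tau$. Then $\theta(s)=(s+5)/2$. Until the expected flow first vanishes, $y=\delta F_\tau$ solves
\[
y'(t)=1+y(t)-12\,y(2t-5)\quad(t>0),\qquad y(t)=0\quad(t\le0).
\]
This equation involves neither $\delta$ nor $\bar T$. We have $y=e^t-1$ on $[0,5/2]$, and $y\le e^t-1$ as long as $y$ increases. Since $e^3-12(e-1)<0$, the derivative $y'$ has a first zero $z\in(5/2,3)$. Hold $y$ constant after $z$, and put
\[
j(t)=12\,y(2t-5)-1-y(z),\qquad z\le t\le5 .
\]
This function is continuous and nondecreasing. It vanishes at $z$ and is positive afterward.

As $\kappa$ runs over $(0,\infty)$, the integral $\int_z^{\theta(z)}(1-j/\kappa)_+\,dt$ moves continuously from $0$ to $\theta(z)-z>1$. Choose $\kappa$ so that it equals one, that is,
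\begin{equation}\label{eq:recover}
\int_z^{\theta(z)}(\kappa-j(t))_+\,dt=\kappa .
\end{equation}
Set $\delta=y(z)+\kappa$. Then $\delta>e^{5/2}-1>10$, and so $\beta>0$. Let $z'>z$ be the largest date in $[z,\theta(z)]$ at which $j\le\kappa$. Both players use the density $y'/\delta$ on $[0,z]$. Player~1 puts the remaining mass $\kappa/\delta$ at $z$, and player~2 puts it at $z'$.

For either player, the payoff rises until date $0$ and equals a common constant $V$ on $[0,z)$. Let $a\in\{z,z'\}$ be the location of the rival's atom. By \eqref{eq:const}, the expected flow after $z$ is
\[
-j(t)\ \text{ for }t<a,\qquad \kappa-j(t)\ \text{ for }a<t<\theta(a),\qquad -11\kappa-j(t)\ \text{ for }t>\theta(a).
\]
Passing the atom costs $\kappa$, and tying with it costs $\kappa/2$.

Player~2 faces $a=z$. By \eqref{eq:recover}, its best payoff after $z$ is exactly $V$, attained at $z'$. Player~1 faces $a=z'$. It earns $V$ at $z$ and at most $V$ on $(z,z']$. After $z'$ it earns at most
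\[
V-\kappa+\int_{z'}^{\theta(z')}(\kappa-j(t))_+\,dt\le V .
\]
The inequality follows from \eqref{eq:recover}, because the integrand is nonincreasing and $[z',\theta(z')]$ starts later and is shorter than $[z,\theta(z)]$. The profile is therefore an equilibrium.

Return to the original dates, in which $V=\tau$, and take $\bar T>2\delta$. Then $\tau>0$ and $\theta(0)>\Lambda$, so $M(0)>1$ by \eqref{eq:early}. Lemma~\ref{lem:stop} gives $M(\tau)=y(z)/\delta<1$. The symmetric equilibrium, which is unique by Theorem~\ref{thm:unique}, thus starts before $\tau$ and pays less than $V$. \qed

\subsection{Optimality of the Constant in Theorem~\ref{thm:e}}\label{app:e}

Take $g_0=\Lambda=\rho=1$, $\beta=0$, constant depletion rates, and $T=\bar T=2\gamma$. Then $\theta(0)=2$, so $M(0)>1$ and there is a symmetric equilibrium $F$, with support $[\tau,z]$. If $z<T$, then $\phi_F(z)$ would be the mass of $\{s:\theta(s)>z\}$, which is positive. Hence $z=T$. Put $S=1-F$, extended by $S=1$ to all dates before $\tau$. Then $S>0$ before $T$.

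Fix $L>1/e$. Define $\eta_0=0$ and $\eta_{i+1}=e^{L\eta_i}$. Since $\eta_1=1$ and $\eta_{i+1}\ge eL\eta_i$, this sequence diverges. Choose $n$ with $\frac L2e^{L\eta_n/2}>1$. The number $n$ does not depend on $\gamma$. We claim that
\begin{equation}\label{eq:sharp}
R(\tau)=\frac{T-\tau}{\gamma}<L+\frac{(n+2)L}{\gamma}.
\end{equation}

Suppose not. Then $I=[\tau,\tau+(n+2)L]$ lies before $T$, and follower life is at least $L$ throughout $I$. By \eqref{eq:const}, $-S'(t)=1-E(t)\ge S(t-L)$ on $I$. The hazard rate $\eta=-S'/S$ therefore satisfies
\[
\eta(t)\ge\exp\Bigl(\int_{t-L}^t\eta(u)\,du\Bigr),\qquad t\in I .
\]
By induction, $\eta\ge\eta_i$ on $I\cap[\tau+iL,\infty)$. At $t=\tau+(n+1)L$ this gives
\[
S(t)\ge\int_t^{t+L/2}S(u-L)\,du\ge\frac L2\,S(t-L/2)\ge\frac L2\,e^{L\eta_n/2}S(t)>S(t),
\]
a contradiction. So \eqref{eq:sharp} holds. Since $L>1/e$ was arbitrary, $R(\tau)/\Lambda\to1/e$ as $\gamma\to\infty$. \qed

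\end{document}
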